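# Calibrating a No-Purchase Predictor Whose Bias Depends on the Context

Claude

*Autonomous unpublished manuscript*

## Abstract

Sales records do not show how many customers left without buying. Xiong, Talluri and Wang (2026) proposed to recover this number by calibrating a biased external predictor. Their method needs the systematic bias to be the same in every context. It also takes as known the level of the inside utilities relative to the outside option, which purchase shares do not reveal. We remove both requirements for markets made up of latent segments whose sizes vary with the context. Behavior within a segment has no parametric form, and we use no price variation, sales volumes, arrival counts or market-share figures.

First, suppose the predicted logit is affine in the true logit, with coefficients that vary by assortment and an arbitrary additive context effect. Then the no-purchase probability is generically point identified, level included. Second, replace the affine maps by a common unknown increasing link. Under an overlap condition, demand is then identified up to one market-size constant, which does not affect assortment decisions. Among analytic links, the only exceptions are affine functions of the log purchase probability. In both cases we give an estimator whose error is of order $n^{-1/2}$, plus the error in the fitted shares, plus the predictor's misspecification.

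## 1 Introduction

Choosing an assortment requires knowing whether customers who miss a product buy another one or leave. Transaction data record the first outcome and omit the second. Sales volumes are an unreliable substitute, because traffic is unobserved and firms change their assortments in response to it.

Xiong, Talluri and Wang (2026), henceforth XTW, bring in a black-box predictor of the no-purchase probability. In their logit model, the no-purchase log-odds equal an outside utility minus the inclusive value of the assortment. They recover the outside-utility coefficients by comparing the predictor's responses to these two terms. Two obstacles remain before this yields the no-purchase probability itself.

The first is the *level*. Adding a constant to all inside utilities leaves purchase shares unchanged and shifts every log-odds by the same amount. The predictor's unknown intercept absorbs the shift. The bounds of XTW are stated in terms of the error in the inclusive value, so they are informative only when this constant is known. The constant matters for decisions. Take two products with revenues 2 and 1, a common attraction $A$, and outside attraction 1. Dropping the cheaper product raises revenue exactly when $A>1$, yet neither the shares nor the predictor reveal $A$.

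The second is *context dependence of the bias*. A predictor trained on another period or channel will generally misjudge some contexts more than others. For example, if its training logs captured non-buying sessions at a context-dependent rate, its logit carries an unknown additive function of the context. In the model of XTW, this function is confounded with the outside utility.

We show that customer heterogeneity overcomes both obstacles. When the context changes the mix of customer segments, purchase shares determine demand up to finitely many parameters. Those parameters can be recovered from the way the predictor's *differences between assortments* change with the context. An additive context bias cancels in these differences.

The approach has three requirements:

- **Shifters of the customer mix.** At least three continuous covariates move segment sizes without changing behavior within a segment.
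- **Fewer segments than observed shares.** For instance, offering ten products and each of their nine-product subsets accommodates up to 88 segments.
- **A predictor that is informative within a context.** Apart from a context effect and noise, its score is an increasing function of the true no-purchase probability.

The first requirement replaces the logit specification of XTW, so neither choice model contains the other.

**Contributions.** Our main result, Theorem 2, identifies the no-purchase probability despite an arbitrary context bias and exhibits the links for which identification fails. Theorem 3 gives a finite-sample bound with a parametric sampling term, even when the link is unknown. Its dependence on predictor noise and misspecification is optimal in order (Proposition 2). Section 6 derives a revenue guarantee and lets the predictor's slope depend on the context as well.

## 2 Related Literature

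### 2.1 Estimation with Unobserved No-Purchases

Operations research has supplied the missing information through an arrival model (Talluri and van Ryzin, 2004), an external market share (Vulcano, van Ryzin and Ratliff, 2012), or moment conditions for revenue-managed data (Li, Talluri and Tekin, 2025). In econometrics, Zhang (2024) identifies a parametric model of market size. Bugni, Horowitz and Zhang (2026) show that random-coefficients logit demand is in general only partially identified without outside shares.

The closest work is XTW. We take from it the use of a biased predictor, the distinction between affine and monotone bias, and the separation of predictor error from first-stage error.

### 2.2 Latent Segments and Projective Reconstruction

Covariates that shift only the mixing weights are standard in latent-class analysis (Dayton and Macready, 1988; Henry, Kitamura and Salanié, 2014). We observe that, once non-buyers are discarded, this model becomes the reconstruction problem of computer vision. An assortment plays the role of a camera, a segment mix that of a scene point, and purchase shares that of its image. The purchase probability is the unobserved projective depth.

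Uniqueness of reconstruction for generic cameras in arbitrary dimension is due to Hartley and Schaffalitzky (2009); see also Nasihatkon, Hartley and Trumpf (2014) and Ito, Miura and Ueda (2017). Our Lemma 1 is a version of their theorem. We prove it directly, by a Jacobian degree count classical in the study of Cremona transformations, because we need an explicit condition that covers logit segments. The first step of our estimator is a projective factorization in the sense of Sturm and Triggs (1996).

Lyu and Fu (2022) remove unknown coordinatewise distortions from a linear mixture. In their model the distortions are the same for all observations. Differencing out an observation-specific effect is the usual fixed-effects device. Our moment criterion follows Bierens (1982) and Muandet, Jitkrittum and Kübler (2020).

## 3 Problem Setup

**Choice model.** The firm offers assortments from a family $\mathcal A$ of $m$ sets, each containing at least two products. Put
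$$M=\sum_{S\in\mathcal A}|S|,\qquad N=M-m,$$
so that $N$ counts the free purchase shares. The context $x$ lies in a bounded connected open set $\mathcal X\subset\mathbb R^d$.

There are $K$ segments, with weights $\pi(x)$ in the probability simplex. Column $j$ of the nonnegative matrix $P_S\in\mathbb R^{S\times K}$ lists the purchase probabilities of segment $j$ when $S$ is offered. Each column sum lies in $(0,1)$. The market's purchase probabilities are
$$p_S(x)=P_S\,\pi(x).\tag{1}$$
We stack these as $p(x)=P\pi(x)\in\mathbb R^M$. Both $P$ and $\pi$ are unknown, and segments need not maximize utility. Covariates that do change behavior within segments can be held fixed in the identification results.

Define
$$D_S=\mathbf 1^\top p_S=1-p_0(\cdot,S),\qquad q_S=\frac{p_S}{D_S},\qquad v_S=\frac1{D_S}.$$
Here $p_0$ is the no-purchase probability, $q_S$ is the vector of purchase shares, and $v_S$ is the number of arrivals per sale. The no-purchase logit is $\log(v_S-1)$. For $\lambda\in\mathbb R^m$ and $w\in\mathbb R^M$, we write $\lambda\odot w=(\lambda_Sw_S)_S$.

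**Missing data and predictor.** Purchase records identify $q_S(x)$, provided each assortment is offered with positive probability in each context. Traffic may depend arbitrarily on the context and the assortment, so the number of sales carries no information about $D_S$. The firm can also query a score $y(x,S)$, such as the logit of a predicted no-purchase probability.

## 4 Key Structural Identity for Bias Correction

We first determine what shares reveal on their own. For $u\in\mathbb R^K$, let $Q_S(u)=P_Su/\mathbf 1^\top P_Su$. For nonempty $\mathcal T\subseteq\mathcal A$, let $\operatorname{rk}(\mathcal T)\le K-1$ be the maximal rank of the Jacobian of $(Q_S)_{S\in\mathcal T}$.

**Assumption 1 (Rich contexts).**

1. The map $\pi$ is real-analytic, and no nonzero homogeneous polynomial vanishes on $\pi(\mathcal X)$.
2. No $v_S$ is constant, and three of the functions $v_S$ have linearly independent gradients at some context.

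**Assumption 2 (Informative shares).** Every $P_S$ has rank at least two. There are numbers $\alpha_S\ge0$ with $\sum_S\alpha_S>K$ such that
$$\sum_{S\in\mathcal T}\alpha_S\le\operatorname{rk}(\mathcal T)\quad\text{whenever }\operatorname{rk}(\mathcal T)<K-1.$$

The condition on $\alpha$ holds if some $P_S$ has rank $K$: put weight $K+1$ on that assortment and zero elsewhere. It also holds with far more segments than products.

**Proposition 1 (The assumptions are generic).** Let $m\ge3$, $d\ge3$ and $4\le K<N$, and let $\pi_j(x)\propto\exp(\gamma_j^\top x)$. Then Assumptions 1 and 2 hold for almost every $(P,\gamma)$. They also hold for almost all parameters when each segment follows a multinomial logit model.

Call a model of the form (1) *share-equivalent* if it has at most $K$ segments, continuous weights, and the true purchase shares. It need not satisfy Assumptions 1 and 2. We mark its objects with tildes.

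**Theorem 1 (What shares identify).** Under Assumptions 1(1) and 2, every share-equivalent model has exactly $K$ segments and satisfies
$$\tilde v_S(x)=\frac{\ell(x)\,v_S(x)}{\beta_S},\qquad \ell(x)=z^\top\pi(x)>0,\tag{2}$$
for some $\beta\in(0,\infty)^m$ and $z\in\mathbb R^K$. Every $(\beta,z)$ near $(\mathbf 1,\mathbf 1)$ occurs. Moreover, for some $\theta\in\mathbb R^M$,
$$\frac1{1-p_0(x,S)}=\beta_S\,\theta^\top w_S(x),\qquad w_S(x)=\frac{\tilde p(x)}{\tilde D_S(x)}.\tag{3}$$

Both results are proved in Appendix A. Identity (3) plays the role that the log-odds identity plays in XTW. Arrivals per sale are linear in features that can be computed from any share-equivalent model. The predictor has only to supply the coefficients.

## 5 Context-Dependent Biased Predictor

**Assumption 3 (Context effect and monotone links).** The mean score satisfies
$$\mathbb E\,y(x,S)=a(x)+h_S\big(v_S(x)\big),\tag{4}$$
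where $a$ is an arbitrary function and each $h_S$ is continuous and strictly increasing. All of these functions are unknown.

Such a predictor may rank different contexts in any order. We distinguish two cases.

- **Linear bias:** $h_S(v)=c_S+b_S\log(v-1)$ with $b_S>0$. The affine model of XTW with positive slope is the case in which $a$, $c_S$ and $b_S$ are all constant.
- **Monotone bias:** $h_S=h$ for one unknown link $h$.

A link is *nowhere logarithmic* if it does not have the form $c+b\log v$ on any interval. Linear-bias links have this property.

Assortments $S$ and $T$ *overlap* if there is a connected open set $O\subseteq\mathcal X$ on which $\nabla v_S$ and $\nabla v_T$ are independent and $v_S(O)\cap v_T(O)\ne\emptyset$. The common value may be attained at different contexts, so nested assortments can overlap.

### 5.1 Identification

A *rival* is a share-equivalent model that reproduces the mean score through (4), with its own $\tilde a$ and $\tilde h_S$.

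**Theorem 2 (Identification).** Suppose Assumptions 1–3 hold.

1. If the true links are nowhere logarithmic, every rival satisfies $\tilde v_S=\kappa_Sv_S$ for constants $\kappa_S>0$.
2. If the truth and the rival both have linear bias, then $\tilde p=p$. In particular, $p_0(x,S)$ is point identified for all $x\in\mathcal X$ and $S\in\mathcal A$.
3. Suppose the truth and the rival both have monotone bias, the true link is nowhere logarithmic, and the overlap graph is connected. Then $\tilde p=p/\kappa$ for a single constant $\kappa>0$.
4. If $h_S(v)=c_S+b\log v$ for all $S$, every share-equivalent model is a rival. The conclusion of part 1 then fails, even when the truth and the rivals are required to have a common link.

The proof is in Appendix B. The constant in part 3 is unavoidable, because an unknown link absorbs a rescaling of $P$. It changes the implied market size but no comparison of revenues.

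For a common analytic link, parts 3 and 4 form an exact dichotomy under overlap. Either the link is logarithmic, or all demand is identified up to market size. Part 4 also explains part 2: the information lies in the difference between $\log(v-1)$ and $\log v$.

### 5.2 Two-Step Calibration

Let $X_1,\dots,X_n$ be the contexts of the purchase records. Let $\hat q_S(x)$ be any estimated share vectors, possibly fitted on the same records. Define
$$\tau(x)=\|\hat q(x)-q(x)\|,\qquad \bar\tau=\frac1n\sum_k\tau(X_k).$$
This first-stage error concerns conditional probabilities of observed labels, so it involves no unidentified normalization.

We query every assortment at every $X_k$ and observe
$$y_{kS}=a(X_k)+h_S\big(v_S(X_k)\big)+\zeta_{kS}+\epsilon_{kS}.$$
Here $\epsilon_{kS}$ is noise and $\zeta_{kS}$ is an arbitrary misspecification. We measure the latter by $\Delta=n^{-1}\sum_{k,S}|\zeta_{kS}|$.

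The estimator uses a small constant $\underline p>0$, a large constant $\Lambda$, and one of two link classes.

- $\mathcal H_{\rm lin}$ consists of the links $g_S(v)=c_S+b_S\log\max\{v-1,\underline p\}$ with $|c_S|\le\Lambda$ and $b_S\in[1/\Lambda,\Lambda]$.
- $\mathcal H_{\rm mon}$ consists of the common links $g:\mathbb R\to\mathbb R$ with $g(0)=0$ and all difference quotients in $[1/\Lambda,\Lambda]$.

Let $\Omega$ be the unit ball of the $L^2$ Sobolev space of order $2d$ on $\mathbb R^d$. For a subspace $L'\subset\mathbb R^M$, put
$$\operatorname{gap}(L',q)=\min_{\psi\in[\underline p,1]^m}\operatorname{dist}(\psi\odot q,L').$$

**Algorithm 1 (Factorize, then calibrate).**

1. Choose a $K$-dimensional subspace $\hat L$ minimizing $\sum_k\operatorname{gap}(L',\hat q(X_k))$.
2. At each context $x$, let $\hat\psi$ minimize $\operatorname{dist}(\psi\odot\hat q(x),\hat L)$ over $[\underline p^2/2,\,2/\underline p]^m$. Set $\hat w_S(x)=(\hat\psi\odot\hat q(x))/\hat\psi_S$.
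3. For $\|\theta\|\le\Lambda$, $\beta\in[0,\Lambda]^m$ and $g$ in the chosen class, form the residuals $\hat U_{kS}=y_{kS}-g_S(\beta_S\theta^\top\hat w_S(X_k))$. Choose $(\hat\theta,\hat\beta,\hat g)$ minimizing
$$\Gamma_n=\max_{S,T}\ \sup_{\omega\in\Omega}\Big|\frac1n\sum_k\omega(X_k)\big(\hat U_{kS}-\hat U_{kT}\big)\Big|.$$
4. Output $\hat v_S(x)=\hat\beta_S\,\hat\theta^\top\hat w_S(x)$.

Since $\Omega$ is the unit ball of a reproducing kernel Hilbert space, the supremum in line 3 is the square root of a quadratic form in the residuals.

### 5.3 Analysis of the Estimation Errors

Let $\Sigma$ be the algebraic set of $u\in\mathbb C^K$ such that $\lambda\odot Pu\in P\mathbb C^K$ for some nonconstant $\lambda\in\mathbb C^m$. Its points in the simplex are the segment mixes that shares fail to determine when $P$ is known.

**Assumption 4 (Regularity).**

1. The $X_k$ are i.i.d. with a smooth positive density $f$ on $\mathcal X$. Given the contexts, the $\epsilon_{kS}$ are mean-zero, $\sigma$-sub-Gaussian and independent across $k$.
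2. The set $\Sigma$ has codimension at least two and misses the closure of $\pi(\mathcal X)$.
3. All column sums of the $P_S$ lie in $[\underline p,1-\underline p]$. Also $\Lambda\ge(2/\underline p)\max\{1,\|\theta_0\|\}$ for some solution of $P^\top\theta_0=\mathbf 1$.
4. Either the algorithm uses $\mathcal H_{\rm lin}$ and the true links belong to it, or it uses $\mathcal H_{\rm mon}$ and the true link belongs to it. In the latter case the link is $C^1$ and nowhere logarithmic, and the overlap graph is connected.

Given Assumption 2, part 2 holds whenever some $P_S$ has rank $K$. For $K<N$ it holds for almost every $P$, after shrinking $\mathcal X$ if necessary (Appendix C.1).

**Theorem 3 (Finite-sample calibration error).** Suppose Assumptions 1–4 hold. For $\delta\in(0,1)$, put
$$\varepsilon_n=\bar\tau+\Delta+(1+\sigma)\sqrt{\frac{\log(2/\delta)}n}.$$
With probability at least $1-\delta$, there is $\kappa\in[1/C,C]$ such that
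$$|\hat v_S(x)-\kappa v_S(x)|\le C\big(\varepsilon_n+\tau(x)\big)\qquad\text{for all }x\in\mathcal X,\ S\in\mathcal A.\tag{5}$$
Under linear bias one can take $\kappa=1$. The estimate $\hat p_0=1-1/\max\{\hat v_S,1\}$ then satisfies
$$|\hat p_0(x,S)-p_0(x,S)|\le C\big(\varepsilon_n+\tau(x)\big).$$
The constant $C$ depends only on $(P,\pi,h,f,\underline p,\Lambda)$. In particular, it does not depend on the context bias $a$.

The proof is in Appendix C. The unknown link does not slow the $n^{-1/2}$ term. Misspecification enters through its mean absolute value, so bounded corruption of a fraction $\delta_0$ of the scores costs $O(\delta_0)$.

**Proposition 2 (Lower bound).** Let the links be Lipschitz and the noise i.i.d. $N(0,\sigma^2)$, and allow any misspecification with $\Delta\le\Delta_0$. Fix $S$, and form a second model by replacing $P_S$ with $(1-t)P_S$, where
$$t=c\min\{1,\ \sigma/\sqrt n+\Delta_0\}.$$
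If the constant $c>0$ is small enough, every test between the two models has worst-case error probability at least $1/4$, even when the shares are known.

The ratios $v_S/v_T$ of the two models differ by order $t$. Hence the terms $\sigma/\sqrt n$ and $\Delta$ in (5) cannot be improved.

## 6 Discussion and Extension

The results of this section are proved in Appendix D.

### 6.1 Assortment Optimization

Let product $i$ earn $r_i\in[0,R_{\max}]$, and let $R(x,S)=\sum_{i\in S}r_i\,p_{i,S}(x)$. Choose $\hat S(x)\in\mathcal A$ to maximize $\sum_{i\in S}r_i\hat q_{i,S}(x)/\hat v_S(x)$. If some $\hat v_S(x)\le0$, choose arbitrarily.

**Corollary 1 (Optimality gap).** On the event of Theorem 3, under either form of bias and for every $x$,
$$\max_{S\in\mathcal A}R(x,S)-R\big(x,\hat S(x)\big)\le CR_{\max}\big(\varepsilon_n+\tau(x)\big).$$

### 6.2 Context-Dependent Slopes and Links

A predictor may also be overconfident in some contexts and underconfident in others. One additional shifter handles this.

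**Proposition 3.** Suppose Assumptions 1 and 2 hold. In each part, rivals have scores of the stated form.

1. Let $\mathbb E\,y(x,S)=a(x)+b(x)h_S(v_S(x))$, with $a$ and $b>0$ arbitrary and the links strictly increasing. Suppose four of the $v_S$ have independent gradients at some context. Suppose the true links are $C^1$ and agree on no interval with a function $c+c'\log v$ or $c+c'v^\gamma$. Then the conclusions of parts 1 and 2 of Theorem 2 hold.
2. Let $\mathbb E\,y(x,S)=h_x(v_S(x))$, with an arbitrary strictly increasing link in each context. Join $S$ and $T$ if $v_S(x)=v_T(x)$ for some $x$. If this graph is connected, all ratios $v_S/v_T$ are identified, and so is the set of optimal assortments in every context.

Part 1 covers the affine model of XTW with both its intercept and its positive slope replaced by arbitrary functions of the context.

### 6.3 Limits

Identification is relative to models with at most $K$ segments. By Theorem 1, $K$ is the smallest number of segments that fits the shares. Some bound on this number is necessary.

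**Proposition 4.** Suppose the columns of $P$ affinely span $\mathbb R^M$, as they do generically when $K>M$, and the weights are continuous and bounded away from zero. Then $p_0$ is not identified, even if the predictor's only error is a constant shift of the logit.

We leave the range $N\le K\le M$ open. The constant in Theorem 3 is not explicit, and the optimization problems in Algorithm 1 are nonconvex. We make no claim about running time or empirical performance.

## 7 Conclusion

When covariates shift the mix of customer segments, purchase shares determine demand up to a finite-dimensional ambiguity. A predictor's comparisons between assortments resolve that ambiguity even when its comparisons between contexts are arbitrarily wrong. Linear bias yields the no-purchase probability itself. An unknown monotone bias yields everything needed to choose among the offered assortments.

## References

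Bierens, H. J. (1982). Consistent model specification tests. *Journal of Econometrics* 20.

Bugni, F. A., Horowitz, J. L., and Zhang, L. (2026). Demand estimation without knowledge of outside good shares. arXiv:2602.19154.

Dayton, C. M., and Macready, G. B. (1988). Concomitant-variable latent-class models. *Journal of the American Statistical Association* 83.

Hartley, R. I., and Schaffalitzky, F. (2009). Reconstruction from projections using Grassmann tensors. *International Journal of Computer Vision* 83.

Henry, M., Kitamura, Y., and Salanié, B. (2014). Partial identification of finite mixtures in econometric models. *Quantitative Economics* 5.

Ito, A., Miura, M., and Ueda, K. (2017). Projective reconstruction in algebraic vision. arXiv:1710.06205.

Li, A., Talluri, K., and Tekin, M. (2025). Estimating demand with unobserved no-purchases on revenue-managed data. *Manufacturing & Service Operations Management* 27.

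Lyu, Q., and Fu, X. (2022). Provable subspace identification under post-nonlinear mixtures. *NeurIPS*. arXiv:2210.07532.

Muandet, K., Jitkrittum, W., and Kübler, J. (2020). Kernel conditional moment test via maximum moment restriction. *UAI*.

Nasihatkon, B., Hartley, R., and Trumpf, J. (2014). On projective reconstruction in arbitrary dimensions. *CVPR*.

Sturm, P., and Triggs, B. (1996). A factorization based algorithm for multi-image projective structure and motion. *ECCV*.

Talluri, K., and van Ryzin, G. (2004). Revenue management under a general discrete choice model of consumer behavior. *Management Science* 50.

van der Vaart, A. W., and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vulcano, G., van Ryzin, G., and Ratliff, R. (2012). Estimating primary demand for substitutable products from sales transaction data. *Operations Research* 60.

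Xiong, J., Talluri, K., and Wang, H. (2026). Calibrating an imperfect auxiliary predictor for unobserved no-purchase choice. arXiv:2602.11505.

Zhang, L. (2024). Identification and estimation of market size in discrete choice demand models. Working paper.

## Appendix A. Proofs for Section 4

Write $L=P\mathbb R^K$. We repeatedly use that a nonzero analytic function on $\mathcal X$ is nonzero on a dense open set. By Assumption 1(1), this applies to any nonzero homogeneous polynomial composed with $\pi$.

### A.1 A reconstruction lemma

**Lemma 1.** Suppose Assumptions 1(1) and 2 hold. Then $\dim L=K$. Let $L'$ be a subspace of dimension at most $K$, and suppose that for each $x$ there is $\lambda(x)\in(0,\infty)^m$ with $\lambda(x)\odot p(x)\in L'$. Then $L'=\beta\odot L$ for some $\beta\in(0,\infty)^m$, and $\lambda(x)$ is a multiple of $\beta$ on a dense open set.

*Proof.* **Step 1: Generic mixes.** Assumption 2 forces $\operatorname{rk}(\mathcal A)=K-1$. So, outside the zero set of some nonzero homogeneous polynomial, the Jacobian of $Q=(Q_S)_S$ at $u$ is defined and has kernel $\mathbb Ru$.

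If $P_Su'=\lambda_SP_Su$ for all $S$, then $u'$ lies in this kernel. For such generic $u$, therefore,
$$\lambda\odot Pu\in L\quad\Longrightarrow\quad\lambda\text{ is constant}.\tag{6}$$
The case $\lambda=0$ shows that a null vector of $P$ is parallel to every generic $u$. Hence $P$ has rank $K$.

**Step 2: A polynomial solution.** The condition $\lambda\odot Pu\in L'$ is a linear system in $\lambda$ whose coefficients are linear forms in $u$. Fix a minor of the largest size that is not identically zero. Cramer's rule gives solutions whose entries are homogeneous polynomials of one common degree. They span all solutions wherever that minor is nonzero.

Choose $x$ at which the minor is nonzero. Some real linear combination $E$ of these solutions satisfies $E(\pi(x))=\lambda(x)$, so no entry of $E$ is the zero polynomial. Divide by the greatest common divisor. We obtain nonzero forms $E_S$, of a common degree $e$ and with no common factor, such that
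$$E(u)\odot Pu\in L'\quad\text{for all }u.$$

**Step 3: A nonzero Jacobian.** Let $W_{\mathcal T}$ be the real span of the forms $E_S(u)(P_Su)_i$ with $S\in\mathcal T$ and $i\in S$. Put $W=W_{\mathcal A}$. Then $\dim W\le\dim L'\le K$.

Let $F$ be a basis of $W_{\mathcal T}$. The shares $(Q_S)_{S\in\mathcal T}$ are ratios of linear combinations of $F$. They are therefore a function of $F$ whose derivative annihilates the radial direction $F(u)$. By Euler's identity, $F(u)$ lies in the range of the Jacobian of $F$. That Jacobian thus has generic rank at least $\operatorname{rk}(\mathcal T)+1$, and in particular
$$\dim W_{\mathcal T}\ge\operatorname{rk}(\mathcal T)+1.\tag{7}$$
For $\mathcal T=\mathcal A$ this gives $\dim W=K$. It also shows that the Jacobian determinant $J$ of a basis of $W$ is a nonzero form of degree $Ke$. A change of basis multiplies $J$ by a nonzero constant.

**Step 4: Counting factors.** Let $G$ be an irreducible polynomial that divides some $E_S$. Let $\mu_S$ be its multiplicity in $E_S$. For $l\ge1$, put
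$$W^{(l)}=\{F\in W:G^l\mid F\},\qquad\mathcal T_l=\{S:\mu_S\ge l\}.$$
Some $E_S$ is not divisible by $G$, and $G$ cannot divide two independent linear forms $(P_Su)_i$. Hence $W^{(1)}\ne W$.

For $1\le l\le\max_S\mu_S$ we have $W_{\mathcal T_l}\subseteq W^{(l)}\ne W$. By (7), $\operatorname{rk}(\mathcal T_l)<K-1$. Assumption 2 and (7) then give
$$\dim W^{(l)}\ge1+\sum_{S\in\mathcal T_l}\alpha_S.$$
Choose a basis $F_i=G^{\nu_i}B_i$ of $W$ adapted to the decreasing spaces $W^{(l)}$. Then
$$\sum_i\nu_i=\sum_{l\ge1}\dim W^{(l)}\ge1+\sum_S\alpha_S\mu_S.$$
Now $dF_i=G^{\nu_i}(dB_i+\nu_iB_i\,dG/G)$, and each nonzero term of $dF_1\wedge\dots\wedge dF_K$ contains $dG/G$ at most once. So the multiplicity of $G$ in $J$ is at least $\sum_i\nu_i-1\ge\sum_S\alpha_S\mu_S$.

Multiplying by $\deg G$ and summing over $G$ gives $Ke\ge e\sum_S\alpha_S$. Since $\sum_S\alpha_S>K$, we conclude that $e=0$.

**Step 5: Conclusion.** Thus $E$ is a constant vector $\beta$ with nonzero entries, and $\beta\odot L\subseteq L'$. Comparing dimensions gives equality. By (6), $\lambda_S(x)/\beta_S$ does not depend on $S$ for $x$ in a dense open set. The entries of $\beta$ therefore share a sign, which we take to be positive. ∎

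### A.2 Proof of Theorem 1

Apply Lemma 1 with $L'$ the column space of $\tilde P$ and $\lambda_S=\tilde D_S/D_S$. It shows that $\tilde P$ has $K$ independent columns. By continuity, $\tilde p(x)=(\beta\odot p(x))/\ell(x)$ for all $x$, with $\ell$ a positive function.

Choose $\tilde\theta$ with $\tilde P^\top\tilde\theta=\mathbf 1$. Then $\tilde\theta^\top\tilde p(x)=1$, so $\ell(x)=\tilde\theta^\top(\beta\odot P\pi(x))$. This is linear in $\pi(x)$, which proves (2).

Next, $w_S=(\beta\odot p)/(\beta_SD_S)$. Since $P$ has rank $K$, there is $\theta$ with $\theta^\top(\beta\odot Pu)=\mathbf 1^\top u$ for all $u$. This gives (3).

Finally, for $(\beta,z)$ near $(\mathbf 1,\mathbf 1)$, put $\tilde P_S=\beta_SP_S\operatorname{diag}(z)^{-1}$ and $\tilde\pi_j=z_j\pi_j/z^\top\pi$. This is a valid share-equivalent model satisfying (2). ∎

### A.3 Proof of Proposition 1

In both families the admissible columns of $P$ affinely span $\mathbb R^M$. This is clear for unrestricted columns. A logit column has entries $A_i/(1+\sum_{i'\in S}A_{i'})$. Suppose that
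$$\sum_S\frac{\sum_{i\in S}c_{iS}A_i}{1+\sum_{i\in S}A_i}\equiv0.$$
The denominators are distinct irreducible polynomials, so each must divide its own numerator. The numerators are homogeneous linear forms, so $c=0$. Logit columns therefore span $\mathbb R^M$ linearly. They also span it affinely, because their closure contains zero.

At the first coordinate vector $u=e_1$,
$$\frac{\partial Q_{i,S}}{\partial u_j}=\frac{(P_Se_j)_i-Q_{i,S}(e_1)\,\mathbf 1^\top P_Se_j}{\mathbf 1^\top P_Se_1}.$$
Fix the first column and omit one product from each assortment. The remaining expressions are $N$ independent linear functionals of column $j\ge2$. By the spanning property, for each $\mathcal T$ we can choose columns $2,\dots,K$ so that the Jacobian has rank
$$\min\Big\{K-1,\ \sum_{S\in\mathcal T}(|S|-1)\Big\}.$$
This is the largest possible rank. The relevant minor is a nonzero rational function of the parameters, so it is nonzero almost everywhere. Assumption 2 follows with $\alpha_S=|S|-1$.

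For almost every $\gamma$, distinct monomials in the functions $e^{\gamma_j^\top x}$ are distinct exponentials, and hence linearly independent. This gives Assumption 1(1).

By affine spanning and $K\ge4$, the vector $\mathbf 1$ and any three of the vectors $P_S^\top\mathbf 1$ are independent for almost all parameters. Extend $\pi$ to $\mathbb R^d$ by its formula. Then $\nabla D_S(0)$ is the combination of the $\gamma_j$ whose coefficients are the centered entries of $P_S^\top\mathbf 1/K$. Any three of these gradients are independent for almost every $\gamma$. By analyticity the same holds somewhere in $\mathcal X$, which gives Assumption 1(2). ∎

## Appendix B. Proof of Theorem 2

Put $s_S=\log v_S$ and $H_S(s)=h_S(e^s)$. We use the following observation.

$(\ast)$ *For every nonconstant analytic function $F$ on $\mathcal X$, there are $S,T$ and a nonempty open set on which $(s_S,s_T,F)$ is a submersion.*

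To see this, choose a point where $\nabla F\ne0$ and the three gradients of Assumption 1(2) are independent. The three planes spanned by pairs of these gradients meet only at zero. So $\nabla F$ lies outside one of them.

**Part 1.** By Theorem 1 it suffices to show that $\ell$ is constant. Suppose it is not, and apply $(\ast)$ to $F=\log\ell$. Differencing (4) between $S$ and $T$ in both models gives
$$H_S(s_S)-H_T(s_T)=\tilde h_S\big(e^{s_S+F}/\beta_S\big)-\tilde h_T\big(e^{s_T+F}/\beta_T\big)$$
for all $(s_S,s_T,F)$ in an open box. The right side is unchanged when this triple is replaced by $(s_S+t,s_T+t,F-t)$. Hence, on a smaller box and for small $t$,
$$H_S(s_S+t)-H_S(s_S)=H_T(s_T+t)-H_T(s_T).$$
The increments of $H_S$ therefore do not depend on their starting point. Being continuous, $H_S$ is affine on an interval. So $h_S$ is logarithmic on an interval, a contradiction.

We now have, for every $S$,
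$$\tilde a(x)-a(x)=h_S(v_S(x))-\tilde h_S(\kappa_Sv_S(x)).\tag{8}$$
Wherever $\nabla v_S$ and $\nabla v_T$ are independent, the left side is both a function of $v_S$ and a function of $v_T$. It is therefore locally constant there.

**Part 2.** By Assumption 1(2), every $S$ has such a partner $T$ on some open set. So $b_S\log(v-1)-\tilde b_S\log(\kappa_Sv-1)$ is constant on an interval. Differentiating gives
$$b_S(\kappa_Sv-1)=\tilde b_S\kappa_S(v-1).$$
Comparing coefficients gives $\tilde b_S=b_S$ and $\kappa_S=1$.

**Part 3.** Let $S$ and $T$ overlap on $O$, with common value $v$. The function (8) is constant on the connected set $O$. Hence $\tilde h(\kappa_Sv)=\tilde h(\kappa_Tv)$, and so $\kappa_S=\kappa_T$. Connectedness of the overlap graph finishes the argument.

**Part 4.** Given (2), take $\tilde a=a-b\log\ell$ and $\tilde h_S=h_S+b\log\beta_S$. The mean score is unchanged. Choosing $\beta=\mathbf 1$ and $\ell$ nonconstant leaves the links unchanged and violates the conclusion of part 1. ∎

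## Appendix C. Proofs for Section 5.3

### C.1 When Assumption 4(2) holds

Let $u\in\Sigma$ lie outside the kernels of all the $P_S$. Then $Pu'=\lambda\odot Pu$ for some $u'$ and some nonconstant $\lambda$. The vector $u'$ is not parallel to $u$, and every $P_S$ has rank one on the plane they span.

If some $P_S$ has rank $K$, no such plane exists. Then $\Sigma$ lies in the union of the kernels, which has codimension at least two and misses the simplex.

In general, for a fixed plane, the matrices $P$ whose blocks all have rank at most one on it form a variety of codimension $N$. Planes in $\mathbb C^K$ form a variety of dimension $2(K-2)$. By the theorem on fiber dimensions, for $P$ outside a proper algebraic subset, the offending planes form a family of dimension at most $2K-4-N$. When $K<N$, their union has dimension at most $2K-2-N\le K-3$. So $\Sigma$ has codimension at least two. By Assumption 1(1), $\pi(x)\notin\Sigma$ on a dense open set of contexts.

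### C.2 Recovering the features

Below, $C$ and the constants in $O(\cdot)$ depend only on the quantities listed in Theorem 3.

We use a standard consequence of Dudley's inequality and bounded differences (Vershynin, 2018, Chapter 8). Let $\mathcal F$ be a uniformly bounded class whose sup-norm covering numbers at scale $t\le1$ are at most $e^{C/t}$. Then, with probability at least $1-\delta$,
$$\sup_{F\in\mathcal F}\Big|\frac1n\sum_kF(X_k)-\mathbb EF\Big|+\max_S\sup_{F\in\mathcal F}\Big|\frac1n\sum_kF(X_k)\epsilon_{kS}\Big|\le C(1+\sigma)\sqrt{\frac{\log(2/\delta)}n}.\tag{9}$$

The covering bound holds for bounded Lipschitz functions on an interval. It also holds for $\Omega$, which is bounded in $C^d$ on a cube containing $\mathcal X$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). It is preserved under sums, products, and Lipschitz dependence on finitely many bounded parameters. We work on the event that (9) holds for the union of the classes used below.

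**Lemma 2.** There is $\beta^*\in[\underline p/2,\,2/\underline p]^m$ such that, for all $x$ and $S$,
$$\|\hat w_S(x)-w_S^*(x)\|\le C\big(\varepsilon_n+\tau(x)\big),\qquad w_S^*(x)=\frac{v_S(x)}{\beta_S^*}\;\beta^*\odot p(x).$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $L^\perp$. For $\lambda\perp\mathbf 1$, define $A(u)\lambda=\Pi(\lambda\odot Pu)$. The maximal minors of $A(u)$ have common complex zero set $\Sigma$. By Assumption 4(2) they have no common factor, and the least singular value of $A(\pi(x))$ is bounded away from zero.

**Step 1: The linearized problem.** For a linear map $B:\mathbb R^K\to L^\perp$, define the seminorm
$$[B]=\mathbb E\,\operatorname{dist}\big(B\pi(X),\ \operatorname{range}A(\pi(X))\big).$$
Let $\mathcal G$ be the space of maps $u\mapsto A(u)\lambda$ with $\lambda$ fixed. We claim that $[B]=0$ only if $B\in\mathcal G$.

Suppose $[B]=0$. The $m\times m$ minors of the augmented matrix $(A(u),Bu)$ vanish on $\pi(\mathcal X)$, and hence identically. So $Bu=A(u)\lambda(u)$ for a rational function $\lambda$ that is homogeneous of degree zero. By Cramer's rule, its reduced denominator divides every maximal minor of $A$. Thus $\lambda$ is a polynomial, and therefore constant. This proves the claim. It follows that $\|B\|\le C[B]$ for $B$ in the orthogonal complement $\mathcal G^\perp$.

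**Step 2: A global bound.** On the compact space of $K$-dimensional subspaces, define
$$\mathcal E(L')=\mathbb E\operatorname{gap}(L',q(X)),\qquad\mathcal O=\{\beta\odot L:\beta\in[\underline p/2,\,2/\underline p]^m\}.$$
We measure the distance between subspaces by the norm of the difference of their orthogonal projections. We show that
$$\operatorname{dist}(L',\mathcal O)\le C\,\mathcal E(L').\tag{10}$$

By compactness it suffices to prove this near each zero of $\mathcal E$. At a zero, the gap vanishes for every $x$ by continuity. Lemma 1, applied with $\lambda_S=\psi_S/D_S$, shows that the zero equals $\beta^0\odot L$ for some $\beta^0\in[\underline p,1/\underline p]^m$.

The map $(\beta,B)\mapsto\beta\odot\operatorname{range}(P+B)$, with $B\in\mathcal G^\perp$, is a submersion at $(\beta^0,0)$, because variations of $\beta$ supply the directions in $\mathcal G$. So every nearby $L'$ has this form with $\beta$ near $\beta^0$ and $B$ small.

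Fix $x$, and let $\psi$ attain $t=\operatorname{gap}(L',q(x))$. Put $\lambda_S=\psi_S/(\beta_SD_S(x))$, and write $\lambda=\bar\lambda\mathbf 1+\lambda^\circ$ with $\lambda^\circ\perp\mathbf 1$. The mean $\bar\lambda$ is bounded above and away from zero. For some bounded $u$,
$$\lambda\odot P\pi(x)=Pu+Bu+O(t).$$
Applying $\Pi$ gives $A(\pi(x))\lambda^\circ=Bu+O(t)$, so $\lambda^\circ=O(\|B\|+t)$. The display then gives $u=\bar\lambda\pi(x)+O(\|B\|+t)$. Therefore
$$B\pi(x)=A(\pi(x))\lambda^\circ/\bar\lambda+O(\|B\|^2+t).$$
Averaging over $x$ and using Step 1 gives $\|B\|\le C\|B\|^2+C\mathcal E(L')$. For small $B$ this implies $\|B\|\le C\mathcal E(L')$, which proves (10).

**Step 3: The estimate.** The gap is Lipschitz in both arguments, and $\operatorname{gap}(L,q(x))=0$. Optimality of $\hat L$ and (9) give $\mathcal E(\hat L)\le C\varepsilon_n$. By (10), $\hat L$ is within $C\varepsilon_n$ of some $\beta^*\odot L\in\mathcal O$.

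The vector $(\beta_S^*D_S(x))_S$ is feasible in line 2 of Algorithm 1, with objective value $O(\varepsilon_n+\tau(x))$. Hence $\hat\psi\odot q(x)$ lies within $O(\varepsilon_n+\tau(x))$ of $\beta^*\odot L$.

Put $\lambda_S=\hat\psi_S/(\beta_S^*D_S(x))$. These numbers are bounded above and away from zero. The singular-value bound for $A(\pi(x))$ gives $\lambda_T/\lambda_S=1+O(\varepsilon_n+\tau(x))$ for all $S$ and $T$. Substituting this in the definition of $\hat w_S$ proves the lemma. ∎

### C.3 Proof of Theorem 3

The functions $\hat v_S$ and $v_S$ are bounded. We may therefore assume that $\varepsilon_n$ is below a small constant, since otherwise (5) holds with $\kappa=1$.

**Step 1: Passing to the population.** For a candidate $(\theta,\beta,g)$, define
$$\ell(x)=\theta^\top(\beta^*\odot p(x)),\qquad U_S=h_S(v_S)-g_S\big(\beta_S\,\ell\,v_S/\beta_S^*\big),$$
$$\Gamma=\max_{S,T}\ \sup_{\omega\in\Omega}\Big|\int\omega\,(U_S-U_T)\,f\,dx\Big|.$$

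The context effect cancels in $\hat U_{kS}-\hat U_{kT}$. By Lemma 2, replacing $\hat w_S$ with $w_S^*$ changes $\Gamma_n$ by $O(\varepsilon_n)$. Removing $\zeta$ changes it by $O(\Delta)$. Apply (9) to $\Omega$ and to the functions $\omega(U_S-U_T)$, with $\beta^*$ ranging over its whole box. This gives $|\Gamma_n-\Gamma|\le C\varepsilon_n$ for all candidates.

The candidate $\beta=\beta^*$, $\theta=(1/\beta^*)\odot\theta_0$, $g=h$ is feasible and has $\Gamma=0$. So the minimizer has $\Gamma\le C\varepsilon_n$. From now on, $\ell$ and $U_S$ refer to the minimizer. For every smooth $\phi$ with compact support in $\mathcal X$,
$$\Big|\int\phi\,(U_S-U_T)\,dx\Big|\le C\|\phi/f\|_{\rm Sob}\;\varepsilon_n.\tag{11}$$

**Step 2: The function $\ell$ is nearly constant.** Write $\ell=\ell_0+\rho F$, where $\ell_0$ is a constant, $\rho\ge0$, and $F=z^\top\pi$ for a unit vector $z\perp\mathbf 1$. Both $\ell_0$ and $\rho$ are bounded. The function $F$ is nonconstant by Assumption 1(1).

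By $(\ast)$, some triple $(s_S,s_T,F)$ is a submersion on an open set. Because $h_S$ is nowhere logarithmic, that set contains a closed ball on which $H_S'(s_S)-H_T'(s_T)$ never vanishes. The same ball works for all nearby $z$. By compactness of the sphere, finitely many balls serve all $z$, with uniform bounds.

On the relevant ball, let $\partial_S,\partial_T,\partial_F$ be the vector fields given by the columns of the pseudoinverse of the Jacobian of $(s_S,s_T,F)$. Let $\chi\ge0$ be a fixed nonzero smooth function supported in the ball, and put
$$\xi=\chi\,\big[\ell\,\partial_F-\rho\,(\partial_S+\partial_T)\big].$$
Since $\ell v_S=(\ell_0+\rho F)e^{s_S}$, the field $\xi$ annihilates $\ell v_S$. It likewise annihilates $\ell v_T$. It therefore annihilates both fitted link terms in the weak sense, as one sees by mollifying the links. Applying (11) to $\phi=\operatorname{div}\xi$ and integrating by parts gives
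$$\rho\,\Big|\int\chi\,\big(H_S'(s_S)-H_T'(s_T)\big)\,dx\Big|\le C\varepsilon_n.$$
Hence $\rho\le C\varepsilon_n$.

Put $\kappa_S=\hat\beta_S\ell_0/\beta_S^*$, which is bounded. By Lemma 2,
$$|\hat v_S(x)-\kappa_Sv_S(x)|\le C\big(\varepsilon_n+\tau(x)\big).\tag{12}$$
Also, (11) remains valid with each $U_S$ replaced by $V_S(v_S)$, where $V_S(v)=h_S(v)-\hat g_S(\kappa_Sv)$.

**Step 3: One-dimensional averages.** Consider a coordinate box in which $v_S$ and $v_T$ are two of the coordinates, ranging over intervals $I$ and $I'$. Take $\varphi\in C_c^\infty(I)$ and $\tilde\varphi\in C_c^\infty(I')$. In (11), let $\phi$ be the product of $\varphi(v_S)$, $\tilde\varphi(v_T)$, a smooth compactly supported density in the remaining coordinates, and the absolute Jacobian determinant of the chart. This gives
$$\Big|\int\tilde\varphi\int\varphi V_S-\int\varphi\int\tilde\varphi V_T\Big|\le C\varepsilon_n.\tag{13}$$
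The constant depends on the test functions, which below come from fixed bounded finite-dimensional families. In particular,
$$\Big|\int\varphi V_S\Big|\le C\varepsilon_n\quad\text{whenever}\quad\int\varphi=0.\tag{14}$$
Every $S$ belongs to such a box, by Assumption 1(2).

**Step 4: Linear bias.** Applying (14) to $\varphi'$ gives $|\int\varphi V_S'|\le C\varepsilon_n$.

Suppose $\kappa_Sv-1\le\underline p$ at the midpoint of $I$. Then the fitted link is constant on the lower half of $I$, where $V_S'=b_S/(v-1)$. A nonnegative test function supported there gives a contradiction for small $\varepsilon_n$.

So on the upper half of $I$,
$$V_S'(v)=\frac{b_S}{v-1}-\frac{\hat b_S\kappa_S}{\kappa_Sv-1}.$$
Take $\varphi(v)=(\kappa_Sv-1)\chi'(v)$, with $\chi\ge0$ a fixed nonzero bump function in that half. Since $\int\chi'=0$,
$$\int\varphi V_S'=b_S(\kappa_S-1)\int\frac{\chi(v)}{(v-1)^2}\,dv.$$
Thus $|\kappa_S-1|\le C\varepsilon_n$, and (12) gives (5) with $\kappa=1$. The bound on $\hat p_0$ follows because $v\mapsto1-1/\max\{v,1\}$ is 1-Lipschitz.

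**Step 5: Monotone bias.** Apply (14) to the difference between a smooth density and its translate by a small fixed $t>0$, both supported in $I$. The slope bounds give
$$t/\Lambda-\Lambda t\max\{\kappa_S,0\}\le C\varepsilon_n.$$
Hence $\kappa_S\ge1/(2\Lambda^2)$ for small $\varepsilon_n$.

Let $S$ and $T$ overlap on $O$, with common value $v^0$. Join a point where $v_S=v^0$ to a point where $v_T=v^0$ by a finite chain of intersecting coordinate boxes in $O$.

By (13), within each box the averages of $V_S$ and $V_T$ against fixed smooth densities agree up to $C\varepsilon_n$. Consecutive boxes have intersecting ranges of $v_S$, so this agreement passes along the chain. For a smooth density $\varphi$ concentrated near $v^0$, we obtain
$$C\varepsilon_n\ge\Big|\int\varphi\,(V_S-V_T)\Big|=\Big|\int\varphi(v)\big[\hat g(\kappa_Tv)-\hat g(\kappa_Sv)\big]\,dv\Big|\ge\frac{|\kappa_S-\kappa_T|}{\Lambda}.$$
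The overlap graph is connected, so all the $\kappa_S$ agree up to $C\varepsilon_n$. Together with (12), this proves (5). ∎

### C.4 Proof of Proposition 2

The two models have the same shares. Since traffic is unrestricted, their purchase records can be given the same law. Their mean scores differ only at $S$, and by at most $Ct$.

If $\Delta_0\ge\sigma/\sqrt n$ and $c$ is small, a permitted misspecification cancels this difference, and the two data distributions coincide. Otherwise take no misspecification. The Kullback–Leibler divergence is then at most $Cnt^2/\sigma^2\le4Cc^2$. For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$. So one of the two error probabilities is at least $1/4$. ∎

## Appendix D. Proofs for Section 6

**Proof of Corollary 1.** The claim is trivial unless $\varepsilon_n+\tau(x)$ is small. In that case (5) gives $\hat v_S(x)\ge\kappa/2$. The estimated objective multiplied by $\kappa$ is then within $CR_{\max}(\varepsilon_n+\tau(x))$ of $R(x,S)$ for every $S$. Its maximizer loses at most twice this amount. ∎

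**Proof of Proposition 3.** For part 1, suppose $\ell$ in (2) is nonconstant. As in $(\ast)$, there are three assortments, labeled $1,2,3$, for which $(s_1,s_2,s_3,\log\ell)$ is a submersion on an open set. Shrink the set so that the three values $H_j(s_j)$ are distinct.

In each context, the triple $(H_j(s_j))_j$ is an increasing affine image of the rival's triple of link values. The rival's triple depends only on the sums $s_j+\log\ell$. Hence, for small $t$,
$$H_j(s_j+t)=A+B\,H_j(s_j),\qquad j=1,2,3,$$
where $A$ and $B$ may depend on $(s_1,s_2,s_3,t)$.

Any two of these equations determine $(A,B)$, so the pair does not depend on the remaining $s_j$. It is therefore a $C^1$ function of $t$ alone. Differentiating at $t=0$ gives $H_1'=A'(0)+B'(0)H_1$ on an interval. So $h_1$ has one of the two excluded forms there. This contradiction shows that $\tilde v_S=\kappa_Sv_S$ for all $S$.

Now fix $S$ and apply $(\ast)$ with $F=s_S$. This gives two further assortments such that the three values of $v$ vary independently. The same two-of-three argument shows that, on a smaller open set, the affine map from true to rival link values is constant. So $\tilde h_S(\kappa_Sv)$ is an affine function of $h_S(v)$ on an interval. Under linear bias, the computation in part 2 of Appendix B gives $\kappa_S=1$.

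For part 2, equal mean scores in a context mean equal values of $v$ in both models. By (2), $v_S(x)=v_T(x)$ therefore forces $\beta_S=\beta_T$. On a connected graph $\beta$ is constant, so $\tilde v_S/\tilde v_T=v_S/v_T$. The two revenue functions then differ by a positive factor that depends only on the context. ∎

**Proof of Proposition 4.** By affine spanning there is a matrix $Z$ with $PZ=I_M$ and $\mathbf 1^\top Z=0$. Let $\tilde p(x)$ have the true shares, with every no-purchase logit increased by $t$. Then $\tilde p\to p$ uniformly as $t\to0$.

For small $t$, the weights $\tilde\pi=\pi+Z(\tilde p-p)$ lie in the simplex, and $P\tilde\pi=\tilde p$. Lowering the predictor's constant shift by $t$ reproduces its scores. ∎
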